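\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{^\top}
\newcommand{\ys}{y^\star}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\clip}{\mathrm{clip}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{An Optimal Sliding Approach for Nonsmooth Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

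\begin{abstract}
We study bilevel optimization with a Lipschitz, nonconvex and nonsmooth upper level and a smooth, strongly convex lower level. Existing methods visit the lower level at least once for every upper-level subgradient. We show that almost all of these visits are unnecessary, and we determine how many are needed. Our method finds a $(\delta,\epsilon)$-stationary point with $O(\kappa^3\delta^{-1}\epsilon^{-3})$ stochastic subgradients of the upper level, but only $O(\kappa^{3/2}\delta^{-1}\epsilon^{-3/2})$ lower-level solves, or $\tilde O(\kappa^{2}\delta^{-1}\epsilon^{-3/2})$ lower-level gradients. Here $\kappa$ is the lower-level condition number, and $\delta=O(\epsilon)$ unless the lower level is quadratic. The method reverses the usual nesting: its inner loop runs on the upper level. In an explicit range of parameters, all three bounds are optimal among dimension-free randomized algorithms, the last up to one logarithm. The lower-level bounds cannot be improved by spending more subgradients. For $\delta=\epsilon$, the two levels have complexities $\Theta(\epsilon^{-4})$ and $\tilde\Theta(\epsilon^{-5/2})$.
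\end{abstract}

\section{Introduction}

The subject of this paper is the oracle complexity of the bilevel problem
\begin{equation}\tag{BLO}\label{BLO}
\min_{x\in\R^n,\,y\in\R^p}\ f(x,y)\qquad \text{s.t.}\qquad y=\ys(x):=\math{\arg\min}_{y'\in\R^p}\ g(x,y'),
\end{equation}
when the upper-level objective $f$ is merely Lipschitz continuous. We write $Z(x)=(x,\ys(x))$ and $\Phi(x)=f(Z(x))$.

\begin{assumpt}[Blanket assumptions]\label{A1}\
\begin{enumerate}
\item The function $f$ is $M$-Lipschitz on $\R^n\times\R^p$.
\item The function $g$ is $C^2$, its gradient is $L$-Lipschitz, and $\nabla^2_{yy}g\succeq\mu I$. We set $\kappa=L/\mu$.
\item The Jacobian $[\nabla^2_{yx}g,\ \nabla^2_{yy}g]$ of $\nabla_y g$ is $Q$-Lipschitz, where $Q\ge 0$.
\item $\Phi(0)-\inf\Phi\le\Delta$.
\end{enumerate}
\end{assumpt}

This is the problem class of Hu, Xiao, Liu and Toh \cite{HXLT}. In hyperparameter optimization, $f$ is a validation loss that can be sampled cheaply, while each evaluation of $\nabla g$ is a pass over the training data. We therefore count the calls to the two levels separately.

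\subsection{Existing works}

For smooth $f$, double-loop methods solve the lower level approximately before each upper-level step \cite{GW,JYL}. Single-loop methods take one step on each level per iteration \cite{HWWY,CSXY}. Second derivatives of $g$ can be avoided \cite{KKWN}, and lower bounds in terms of $\kappa$ are given in \cite{CJZ}. These guarantees depend on a Lipschitz constant of $\nabla f$.

For nonsmooth $f$, the authors of \cite{HXLT} reformulate \ref{BLO} as the unconstrained minimization of the constraint dissolving function
\begin{equation}\label{CDB}
f\big(x,\ y-\nabla^2_{yy}g(x,y)^{-1}\nabla_y g(x,y)\big)+\tfrac{\beta}{2}\norm{\nabla_y g(x,y)}^2 .
\end{equation}
They derive subgradient methods that converge asymptotically to points satisfying
\begin{equation}\label{KKT}
0\in W(x)\,\partial f(Z(x)),\qquad W(x):=\big[\,I,\ -\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\big](Z(x)).
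\end{equation}
Each subgradient is accompanied by two linear systems in $\nabla_{yy}^2g$, and no rate is given.

Rates for general Lipschitz functions are stated with the Goldstein subdifferential $\partial_\delta f$ \cite{ZLJSJ}. For a single level, the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{CMO} uses $O(\delta^{-1}\epsilon^{-3})$ stochastic subgradients. This is optimal \cite{CMO}, even for exact gradients \cite{Kor}. Constrained versions appear in \cite{BK}, and \cite{KPWZS} uses the conversion when the nonsmoothness of $\Phi$ comes from lower-level constraints. Applied to $\Phi$, this approach solves the lower level in each of its $\delta^{-1}\epsilon^{-3}$ iterations.

Fewer evaluations of an inner map $Z$ are known to suffice when $f$ has more structure. The closest result is due to Yao, Lin and Yang \cite{YLY}. They use the same stationarity measure as we do and obtain $O(\delta^{-1}\epsilon^{-2})$ iterations, provided that the proximal mapping of the nonconvex function $f$ can be computed. For convex $f$, minimax methods reach $\tilde O(\delta^{-1/2}\epsilon^{-2})$ for a comparable measure \cite{OLR}. In convex optimization, skipping calls to an expensive oracle is known as sliding, after Lan \cite{Lan}. We know of no earlier sliding method for \ref{BLO} with a general Lipschitz $f$, and of no lower bound that matches one.

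\subsection{Motivation}

The reformulation \eqref{CDB} shows that the lower level can be removed from \ref{BLO}. It leaves open what the removal has to cost. Double-loop methods, single-loop methods and the methods of \cite{HXLT} all make at least one lower-level call per subgradient. For nonsmooth $f$ this looks unavoidable, since an arbitrarily small error in $y$ can change a subgradient completely.

However, condition \eqref{KKT} involves $\partial f$ in the joint space of $(x,y)$, and not $\partial\Phi$. Its $\delta$-relaxation can therefore be certified by subgradients at slightly infeasible points. This suggests taking the lower level out of the argument of $f$ altogether. We minimize
\begin{equation}\tag{SPF}\label{SPF}
h(x,w):=f(w)+\phi\big(w-Z(x)\big),\qquad x\in\R^n,\quad w\in\R^{n+p},
\end{equation}
where $\phi$ is a Huber function. In this split penalty function, moving $w$ costs no lower-level call. The question is then how rarely $x$ can be moved.

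\subsection{Contributions}

We call $x$ a $(\delta,\epsilon)$-stationary point if \eqref{KKT} holds up to an error $\epsilon$ with $\partial_\delta f$ in place of $\partial f$. The precise definitions, including those of the oracles, are in Section \ref{sec:oracles}.

\begin{theo}\label{main}
There is an absolute constant $c>0$ with the following property. Suppose that $\kappa\ge 90$, $\epsilon\le c\kappa M$, and
\begin{equation}\label{range}
\frac{\Delta\epsilon}{\kappa M^2}\ \le\ \delta\ \le\ \min\Big\{\frac{\Delta}{M},\ \frac{\mu\epsilon}{\kappa MQ}\Big\}.
\end{equation}
Then the dimension-free complexity of finding a $(\delta,\epsilon)$-stationary point of \ref{BLO} is
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
stochastic subgradients of $f$ & $\Theta\big(\kappa^3M^2\Delta\,\delta^{-1}\epsilon^{-3}\big)$\\
lower-level solves & $\Theta\big(\kappa^{3/2}M^{1/2}\Delta\,\delta^{-1}\epsilon^{-3/2}\big)$\\
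gradients of $g$, in place of solves & $\tilde\Theta\big(\kappa^{2}M^{1/2}\Delta\,\delta^{-1}\epsilon^{-3/2}\big)$\\
\hline
\end{tabular}
\end{center}
One algorithm attains the bounds for the two levels simultaneously. The lower bound for either level holds however many calls are made to the other level.
\end{theo}

Theorem \ref{main} combines Theorem \ref{upper}, Proposition \ref{gradimpl}, Theorem \ref{lower} and Proposition \ref{lowerf}. These results do not require the range \eqref{range}, and they give the following for any fixed values of $M,L,\mu,Q,\Delta$.
\begin{itemize}
\item For all small $\delta$ and $\epsilon$, our method uses $O(\delta^{-1}\epsilon^{-3/2}+\delta^{-1/2}\epsilon^{-2})$ solves. This improves the $O(\delta^{-1}\epsilon^{-2})$ of \cite{YLY} and removes the proximal oracle.
\item For $\delta=\epsilon\to0$ and $\kappa\ge90$, the complexity is $\Theta(\epsilon^{-4})$ subgradients and $\Theta(\epsilon^{-5/2})$ solves. Every method that solves the lower level once per stochastic subgradient therefore makes too many solves, by a factor of order $\epsilon^{-3/2}$.
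\end{itemize}

The algorithm runs the conversion of \cite{CMO} on $w$ and a clipped Nesterov iteration on $x$. The new ingredient is the way the two are coupled (Lemma \ref{couple}). The penalty gradient is evaluated where $w$ would end up if it kept its current velocity for the whole inner loop. The two blocks then see exactly the same average multiplier, and the irregular motion of $w$ does not spoil the acceleration in $x$.

The lower bound rests on a new chain function (Section \ref{sec:chain}). Each of its links is switched on abruptly and switched off slowly. The exponent $3/2$ comes from the longest links that can be switched off without creating a stationary point.

\section{Preliminaries}

\subsection{Basic notations}

Norms are Euclidean norms or operator norms. We write $\Pi_r$ for the projection onto the closed ball of radius $r$ about the origin, and $\clip_{[a,b]}$ for the projection onto $[a,b]$. A quotient with denominator $Q=0$ is read as $+\infty$. The constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in our theorems and proofs are absolute.

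\subsection{Goldstein subdifferential}

For a Lipschitz function $F$ with Clarke subdifferential $\partial F$, the Goldstein subdifferential is the compact convex set
\[
\partial_rF(w)=\mathrm{conv}\bigcup_{\norm{w'-w}\le r}\partial F(w').
\]
We use three consequences of Clarke's calculus \cite{Clarke}.
\begin{itemize}
\item $\partial_r(F_1+F_2)\subseteq\partial_rF_1+\partial_rF_2$.
\item $\partial_r(F\circ A)(w)\subseteq A\tp\partial_{r\norm{A}}F(Aw)$ for a linear map $A$.
\item If a closed convex set contains $\nabla F(w')$ for almost all $w'$ in a neighborhood of the closed $r$-ball about $w$, then it contains $\partial_rF(w)$.
\end{itemize}
We also use the smoothing $f_r(w)=\E f(w+\zeta)$, where $\zeta$ is uniform in the ball of radius $r$. The function $f_r$ is $C^1$, satisfies $|f_r-f|\le Mr$, and has $\nabla f_r(w)=\E\nabla f(w+\zeta)\in\partial_rf(w)$; see \cite{LZJ}.

\subsection{Stationarity and oracles}\label{sec:oracles}

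\begin{defin}\label{stat}
Let $\G_\delta(x)=\min\{\norm{W(x)d}:\ d\in\partial_\delta f(Z(x))\}$. A random point $x$ is a $(\delta,\epsilon)$-stationary point of \ref{BLO} if $\E\,\G_\delta(x)\le\epsilon$.
\end{defin}

\begin{rmk}
If $x_k\to x$, $\delta_k\to0$ and $\G_{\delta_k}(x_k)\to0$, then $x$ satisfies \eqref{KKT}, by outer semicontinuity of $\partial f$. Like \eqref{KKT}, the measure is based on the chain rule, and it can be weaker than Goldstein stationarity of $\Phi$. For quadratic $g$ we have $\partial_{\delta/\kappa}\Phi(x)\subseteq W(x)\partial_\delta f(Z(x))$. Our hard instances have quadratic $g$, so our lower bounds also apply to Goldstein stationarity of $\Phi$ with radius $\delta/\kappa$.
\end{rmk}

An algorithm may adaptively call the following oracles.
\begin{itemize}
\item The \emph{subgradient oracle}, queried at $w$, uses fresh randomness to return $d$ with $\E\norm{d}^2\le M^2$. For almost every $w$ it satisfies $\E d=\nabla f(w)$.
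\item The \emph{gradient oracle} returns $g(x,y)$ and $\nabla g(x,y)$.
\item A \emph{solve} returns one of $\ys(x)$, $W(x)u$ and $\nabla^2_{yy}g(x,y)^{-1}v$, for arguments chosen by the algorithm.
\end{itemize}
The algorithm may be randomized, and its queries are unrestricted. It is \emph{dimension-free} if it makes at most $N_f$, $N_g$ and $N_s$ calls to these oracles, where the three budgets are finite and do not depend on $n$ or $p$.

\section{Theoretical properties}

This section relates \ref{SPF} to \ref{BLO}. We start with the regularity of $Z$.

\begin{lem}\label{Zreg}
The Jacobian of $Z$ is $W\tp$. Moreover, $\norm{W(x)}\le\kappa$, and $W$ is $(Q\kappa^2/\mu)$-Lipschitz.
\end{lem}
\begin{proof}
Let $B=[B_x,B_y]$ be the Jacobian of $\nabla_yg$ at $Z(x)$. By the implicit function theorem, the Jacobian of $\ys$ is $J=-B_y^{-1}B_x$. Hence $W\tp$ is the Jacobian of $Z$, $BW\tp=0$, and $\norm{W}^2=1+\norm{J}^2=\norm{B_y^{-1}B}^2\le\kappa^2$. Let primes denote the same objects at $x'$. Then $B_y(J-J')=B(W-W')\tp=(B'-B)W'^\top$, and $\norm{B-B'}\le Q\kappa\norm{x-x'}$.
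\end{proof}

In \ref{SPF} we take
\begin{equation}\label{huber}
\beta=\frac{4M}{\delta},\qquad \phi(e)=\max_{\norm{u}\le 2M}\Big\{\inner{u,e}-\frac{\norm{u}^2}{2\beta}\Big\}.
\end{equation}
The function $\phi$ is convex, and its gradient $\nabla\phi(e)=\Pi_{2M}(\beta e)$ is $\beta$-Lipschitz. It satisfies $M\norm{e}-M\delta/8\le\phi(e)\le\beta\norm{e}^2/2$. Since $f$ is $M$-Lipschitz, it follows that
\begin{equation}\label{hbelow}
h(x,w)\ge\Phi(x)-M\delta/8\qquad\text{for all }x,w.
\end{equation}
The next proposition turns approximate stationarity for \ref{SPF} into approximate stationarity for \ref{BLO}.

\begin{prop}\label{cert}
Let $r\le\delta/24$, $d\in\partial_{2r}f(w)$ and $u\in\partial_{3r}\phi(w-Z(x))$. Then
\[
\G_\delta(x)\le 2\kappa\norm{d+u}+\norm{W(x)u}.
\]
\end{prop}
\begin{proof}
We always have $\G_\delta(x)\le\kappa M$, so we may assume $\norm{d+u}<M/2$. Then $\norm{u}<3M/2$. Put $e=w-Z(x)$. Since $\norm{\nabla\phi(e)-u}\le3\beta r\le M/2$, we get $\norm{\nabla\phi(e)}<2M$. Thus $\nabla\phi(e)=\beta e$ and $\norm{e}<\delta/2$. Consequently $d\in\partial_\delta f(Z(x))$, and $\norm{W(x)d}\le\kappa\norm{d+u}+\norm{W(x)u}$.
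\end{proof}

The same vector $u$ appears in both terms of this bound. So the two blocks of an algorithm must work with the same average penalty gradient, although one block takes many steps for each step of the other. The following inequality makes this possible.

\begin{lem}\label{couple}
Let $w,z,z',\hat z,s_1,\dots,s_m\in\R^{n+p}$ be arbitrary, and put
\[
w'=w+\sum_{i=1}^ms_i,\qquad u_i=\nabla\phi(w+ms_i-\hat z),\qquad u=\frac1m\sum_{i=1}^mu_i .
\]
Then
\[
\phi(w'-z')-\phi(w-z)\le\sum_{i=1}^m\inner{u_i,s_i}-\inner{u,z'-z}+\frac\beta2\norm{z'-\hat z}^2 .
\]
\end{lem}
\begin{proof}
Expand $\phi$ about $w+ms_i-\hat z$. Bound $\phi(w+ms_i-z')$ from above by smoothness, and bound $\phi(w-z)$ from below by convexity. Subtracting gives
\[
\phi(w+ms_i-z')-\phi(w-z)\le\inner{u_i,\,ms_i-(z'-z)}+\tfrac\beta2\norm{z'-\hat z}^2 .
\]
The mean of the points $w+ms_i-z'$ is $w'-z'$. Average over $i$ and apply Jensen's inequality.
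\end{proof}

The quadratic error in Lemma \ref{couple} does not involve the steps $s_i$. It only measures how well $\hat z$ predicts $z'$.

\section{Algorithmic Design}

\subsection{A sliding subgradient method}

Algorithm \ref{alg} runs for $K$ epochs. An epoch has $T$ outer iterations, and an outer iteration has $m$ inner steps. With $\beta$ from \eqref{huber}, the parameters are
\begin{equation}\label{params}
\begin{gathered}
\varepsilon_0=\frac{\epsilon}{12\kappa},\qquad r=\min\Big\{\frac{\delta}{24},\frac{\mu\varepsilon_0}{6MQ}\Big\},\qquad K=\Big\lceil\frac{\Delta+M\delta}{r\varepsilon_0}\Big\rceil,\\
T=\Big\lceil\sqrt{4\beta r/\varepsilon_0}\Big\rceil,\qquad m=\Big\lceil\frac{49M^2}{T\varepsilon_0^2}\Big\rceil,\qquad \eta=\frac{2r}{3M(mT)^{3/2}} .
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{Sliding subgradient method for \ref{SPF}.}\label{alg}
\begin{algorithmic}[1]
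\State Set $x_0=v_0=0$ and $s_{1,1}=0$.
\For{$t=1,\dots,KT$}
\State Set $\hat x_t=x_{t-1}+v_{t-1}$. Compute $z_t$ with $\norm{z_t-Z(\hat x_t)}\le r/T^2$. \label{stepz}
\State If $t=1$, set $w_0=z_1$. Set $w_{t,0}=w_{t-1}$.
\For{$i=1,\dots,m$} \Comment{no lower-level calls}
\State Draw $\theta$ uniformly from $[0,1]$ and $\zeta$ uniformly from the ball of radius $r$.
\State Obtain $d_{t,i}$ from the subgradient oracle at $w_{t,i-1}+\theta s_{t,i}+\zeta$.
\State $u_{t,i}=\Pi_{2M}\big(\beta(w_{t-1}+ms_{t,i}-z_t)\big)$.
\State $w_{t,i}=w_{t,i-1}+s_{t,i}$ and $s_{t,i+1}=\Pi_{r/(mT)}\big(s_{t,i}-\eta(d_{t,i}+u_{t,i})\big)$.
\EndFor
\State Set $w_t=w_{t,m}$, $s_{t+1,1}=s_{t,m+1}$ and $u_t=\frac1m\sum_{i}u_{t,i}$.
\State Compute $q_t$ with $\norm{q_t-W(\hat x_t)u_t}\le\kappa\varepsilon_0/2$. \label{stepq}
\State $v_t=\Pi_{r/(\kappa T)}\big(v_{t-1}+q_t/(2\beta\kappa^2)\big)$ and $x_t=x_{t-1}+v_t$.
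\EndFor
\State Return $x_{kT}$, with $k$ uniform in $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

Only Steps \ref{stepz} and \ref{stepq} involve the lower level, and each needs one solve. Let $h_r$ be the function $h$ with $f$ replaced by $f_r$.

\begin{prop}\label{epoch}
For $k=0,\dots,K-1$, the iterates of Algorithm \ref{alg} satisfy
\[
\E\big[h_r(x_{(k+1)T},w_{(k+1)T})-h_r(x_{kT},w_{kT})\big]\le-\frac{r}{2\kappa}\,\E\,\G_\delta(x_{kT})+5r\varepsilon_0 .
\]
\end{prop}
\begin{proof}
All sums run over $kT<t\le(k+1)T$ and $1\le i\le m$. Let
\[
a_{t,i}=\int_0^1\nabla f_r(w_{t,i-1}+\theta s_{t,i})\,\mathrm d\theta .
\]
This is the conditional mean of $d_{t,i}$ given the past, and $f_r(w_{t,i})-f_r(w_{t,i-1})=\inner{a_{t,i},s_{t,i}}$. Let $\bar a,\bar d,\bar u$ be the averages of $a_{t,i},d_{t,i},u_{t,i}$ over the epoch, and put $\bar W=W(x_{kT})$.

Since $x_t-\hat x_t=v_t-v_{t-1}$, we have $\norm{Z(x_t)-z_t}\le\kappa\norm{v_t-v_{t-1}}+r/T^2$. Apply Lemma \ref{couple} with $(z,z',\hat z)=(Z(x_{t-1}),Z(x_t),z_t)$ and sum over $t$. The change of $h_r$ over the epoch is then at most $X_w+X_x+\beta r^2/T^3$, where
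\[
X_w=\sum_{t,i}\inner{a_{t,i}+u_{t,i},s_{t,i}},\qquad
X_x=\sum_t\Big(\beta\kappa^2\norm{v_t-v_{t-1}}^2-\inner{u_t,Z(x_t)-Z(x_{t-1})}\Big).
\]
By the choice of $T$, we have $\beta r^2/T^3\le r\varepsilon_0$.

\emph{The inner steps.} Put $\rho=r/(mT)$. The projection is nonexpansive, so for every $s$ with $\norm{s}\le\rho$,
\[
\sum_{t,i}\inner{d_{t,i}+u_{t,i},\,s_{t,i}-s}\le\frac{2\rho^2}{\eta}+\frac\eta2\sum_{t,i}\norm{d_{t,i}+u_{t,i}}^2 .
\]
This holds on every sample path, so we may take $s$ of norm $\rho$ opposite to $\bar d+\bar u$. Since $\E\norm{d_{t,i}+u_{t,i}}^2\le9M^2$, the right side has expectation at most $6rM/\sqrt{mT}$. The vectors $d_{t,i}-a_{t,i}$ are martingale differences, and $s_{t,i}$ is determined by the past. Hence $\E\inner{d_{t,i}-a_{t,i},s_{t,i}}=0$ and $\E\norm{\bar d-\bar a}\le M/\sqrt{mT}$. We conclude that
\begin{equation}\label{Xw}
\E X_w\le-r\,\E\norm{\bar a+\bar u}+\frac{7rM}{\sqrt{mT}}\le-r\,\E\norm{\bar a+\bar u}+r\varepsilon_0 .
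\end{equation}

\emph{The outer steps.} Put $\rho'=r/(\kappa T)$. All points $x_t$ and $\hat x_t$ of the epoch lie in the ball of radius $r/\kappa$ about $x_{kT}$. For $x$ in this ball, Lemma \ref{Zreg} gives $\norm{(W(x)-\bar W)u_t}\le2MQ\kappa r/\mu\le\kappa\varepsilon_0/3$. Therefore
\begin{equation}\label{lin}
\norm{q_t-\bar Wu_t}\le\tfrac56\kappa\varepsilon_0,\qquad \inner{u_t,Z(x_t)-Z(x_{t-1})}\ge\inner{q_t,v_t}-\tfrac76\kappa\varepsilon_0\rho' .
\end{equation}
For every $v$ with $\norm{v}\le\rho'$, the optimality condition of the projection defining $v_t$ reads
\[
\inner{q_t,v-v_t}\le\beta\kappa^2\big(\norm{v-v_{t-1}}^2-\norm{v-v_t}^2-\norm{v_t-v_{t-1}}^2\big).
\]
Sum this over $t$, with $v$ of norm $\rho'$ parallel to $\sum_tq_t$. The terms $\norm{v_t-v_{t-1}}^2$ cancel those in $X_x$. Together with \eqref{lin}, this yields
\begin{equation}\label{Xx}
X_x\le-\rho'\Big\Vert\sum_tq_t\Big\Vert+\frac{4\beta r^2}{T^2}+\frac76r\varepsilon_0\le-\frac r\kappa\norm{\bar W\bar u}+3r\varepsilon_0 .
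\end{equation}

\emph{The certificate.} All points $w_{t,i}$ and $w_{t-1}+ms_{t,i}$ lie within $r$ of $w_{kT}$, and all $z_t$ lie within $2r$ of $Z(x_{kT})$. Thus $\bar a\in\partial_{2r}f(w_{kT})$ and $\bar u\in\partial_{3r}\phi(w_{kT}-Z(x_{kT}))$. Proposition \ref{cert} gives $\norm{\bar a+\bar u}+\norm{\bar W\bar u}/\kappa\ge\G_\delta(x_{kT})/(2\kappa)$. Adding \eqref{Xw} and \eqref{Xx} finishes the proof.
\end{proof}

\begin{theo}\label{upper}
Suppose that Assumption \ref{A1} holds, $\epsilon\le\kappa M$, and $\delta\le\min\{\Delta/M,\mu/Q\}$. Let $\chi=\max\{1,\kappa MQ\delta/(\mu\epsilon)\}$. Then Algorithm \ref{alg} returns a $(\delta,\epsilon)$-stationary point of \ref{BLO} with
\[
N_f=O\Big(\chi\,\frac{\kappa^3M^2\Delta}{\delta\epsilon^3}\Big),\qquad N_s=O\Big(\sqrt\chi\,\frac{\kappa^{3/2}M^{1/2}\Delta}{\delta\epsilon^{3/2}}\Big).
\]
\end{theo}
\begin{proof}
We have $h_r(x_0,w_0)\le\Phi(0)+2Mr+\beta r^2/2$, and \eqref{hbelow} gives $\inf h_r\ge\inf\Phi-Mr-M\delta/8$. The difference is at most $\Delta+M\delta\le Kr\varepsilon_0$. Summing Proposition \ref{epoch} over $k$ shows that the output satisfies $\E\,\G_\delta\le2\kappa\cdot6\varepsilon_0=\epsilon$.

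For the counts, note that $r=\Theta(\delta/\chi)$ and $\chi\le\kappa M/\epsilon$. Hence $K=O(\chi\kappa\Delta/(\delta\epsilon))$, $T=O(\sqrt{\kappa M/(\chi\epsilon)})$ and $mT=O(\kappa^2M^2/\epsilon^2)$. Finally, $N_f=KTm$ and $N_s=2KT$.
\end{proof}

\begin{rmk}
The proof uses the lower level only through Lemma \ref{Zreg}. Theorem \ref{upper} therefore holds for any composition $f\circ Z$ in which $f$ is Lipschitz and $Z$ has a bounded, Lipschitz Jacobian. In that case $N_s$ counts evaluations of $Z$ and products with its transposed Jacobian.
\end{rmk}

\subsection{An implementation with gradients only}

The solves can be carried out without second derivatives. We use the standard device of differencing two slightly different lower-level problems, as in \cite{KKWN}.

\begin{prop}\label{gradimpl}
Under the assumptions of Theorem \ref{upper}, Steps \ref{stepz} and \ref{stepq} can be implemented with $O(\sqrt\kappa\log(\kappa M/\varepsilon_0))$ gradients of $g$ per outer iteration. The first iteration needs an additional $O(\sqrt\kappa\log(2+\norm{\ys(0)}/r))$ gradients.
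\end{prop}
\begin{proof}
Write $x=\hat x_t$ and $u_t=(u^x,u^y)$. Let $y_\sigma$ minimize $g(x,y)+\sigma\inner{u^y,y}$, and put $\gamma(\sigma)=\nabla_xg(x,y_\sigma)$. Then $\norm{y_\sigma-y_0}\le2M\sigma/\mu$, and
\[
\gamma'(\sigma)=-\big[\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\big](x,y_\sigma)\,u^y,\qquad W(x)u_t=u^x+\gamma'(0).
\]
The matrix in brackets is $(2Q\kappa/\mu)$-Lipschitz. For $\sigma=\mu r/(4M)$ we obtain
\[
\Big\Vert\frac{\gamma(\sigma)-\gamma(0)}{\sigma}-\gamma'(0)\Big\Vert\le\frac{4Q\kappa M^2\sigma}{\mu^2}\le\frac{\kappa\varepsilon_0}{6}.
\]
Compute $y_0$ and $y_\sigma$ to accuracy $e=r\varepsilon_0/(24M)$. This changes the difference quotient by at most $2Le/\sigma=\kappa\varepsilon_0/3$, so Step \ref{stepq} is satisfied. Step \ref{stepz} is satisfied because $T^2\le4M/\varepsilon_0$.

For $t\ge2$ we have $\norm{\hat x_t-\hat x_{t-1}}\le3r/\kappa$. The previous approximation of $y_0$ is thus within $5r$ of both minimizers. From there, Nesterov's accelerated method \cite{Nes} reaches accuracy $e$ in $O(\sqrt\kappa\log(\kappa r/e))$ iterations. For $t=1$, start it from $y=0$.
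\end{proof}

\section{Lower complexity bounds}

Throughout this section, $\Delta_*=\min\{\Delta,\ \kappa M^2\delta/\epsilon\}$. In the range \eqref{range}, we have $\Delta_*=\Delta$ and $\chi=1$.

\begin{theo}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge90$, $\epsilon\le c\kappa M$ and $\delta\le\Delta/M$. Suppose that a dimension-free randomized algorithm returns a $(\delta,\epsilon)$-stationary point for every instance that satisfies Assumption \ref{A1} with quadratic $g$. Then
\[
N_s+\frac{N_g}{\sqrt\kappa}\ \ge\ c\,\frac{\kappa^{3/2}M^{1/2}\Delta_*}{\delta\epsilon^{3/2}} .
\]
This holds for every value of $N_f$, even if an upper-level query reveals the whole germ of $f$ at the query point.
\end{theo}

Several tools in the proof are standard. These are chain functions hidden by random rotations \cite{CDHS}, the splitting of a chain into odd and even edges \cite{AS}, and a path graph that delays information \cite{SBBLM}. Long chains placed inside the links of a nonconvex chain also appear in \cite{CJZ}.

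The new difficulty is that Definition \ref{stat} tolerates infeasibility. The two ends of a link with $T$ edges may disagree by $T$ times the Goldstein radius at no cost. So we cannot rely on one end of a link to pull the other.

\subsection{A chain with fading forces}\label{sec:chain}

The symbols in this section are independent of those in Section 4. Fix an odd integer $T\ge3$ and an integer $K$ with $1\le K\le T^4$, and let $N=K(T+1)$. A vector $\xi\in\R^N$ has coordinates $\xi_{k,i}$, with $1\le k\le K$ and $0\le i\le T$. The \emph{position} of $\xi_{k,i}$ is $(k-1)(T+1)+i$, which has the same parity as $i$. We call $a_k=\xi_{k,0}$ the head of block $k$ and $b_k=\xi_{k,T}$ its tail. Define
\[
\theta_{k,0}=a_k,\quad\theta_{k,T}=b_k,\quad\theta_{k,i}=\sqrt T\,\xi_{k,i}\ \ (0<i<T),\qquad (D\xi)_{k,i}=\frac{\theta_{k,i}-\theta_{k,i-1}}{\sqrt T}\ \ (1\le i\le T).
\]
Every row and column of $D$ has at most two nonzero entries, each of size at most $1$. So $\norm{D}\le2$. Let $D_A$ consist of the rows with $i$ even, and $D_B$ of the rows with $i$ odd.

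Let $\mathbf 1_k$ be the vector with $\theta\equiv1$ on block $k$ and $\theta\equiv0$ elsewhere. Then $D\mathbf 1_k=0$ and $\norm{\mathbf 1_k}^2\le3$. By the Cauchy--Schwarz inequality, $|\theta_{k,i}-b_k|\le T\norm{(D\xi)_{k,\cdot}}$. Hence
\begin{equation}\label{poinc}
\norm{a-b}\le T\norm{D\xi},\qquad \Big\Vert\xi-\sum_kb_k\mathbf 1_k\Big\Vert\le\sqrt2\,T\norm{D\xi}.
\end{equation}

Next, define the switches and the weights
\[
\psi_0=1,\qquad\psi_k=\big(\clip_{[0,1]}(b_k-4)\big)^2,\qquad \Sigma_k=\sum_{j=k}^K\psi_j,\qquad \omega_k=\psi_{k-1}\,e^{-\Sigma_k/T^2}.
\]
With $\varphi(t)=\clip_{[0,30T]}(t+4)$ and $V(t)=3(t-8)_+-140\,\clip_{[1,8]}(t)$, let
\[
G(\xi)=\sum_{k=1}^K\Big(-\omega_k\,\varphi(a_k)+(-1-a_k)_++V(b_k)\Big).
\]
Finally, let $\eta=(KT)^{-3}$, and let $\nu(v)$ be the distance from $v$ to the cube $\{\norm{\cdot}_\infty\le\eta\}$. In dimension at most $KT$ we have $\norm{v}-T^{-2}\le\nu(v)\le\norm{v}$. The two halves of the chain are
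\[
F_A(\xi)=G(\xi)+8T^2\nu(D_A\xi),\qquad F_B(\xi)=8T^2\nu(D_B\xi).
\]

It helps to picture each block as a rod. Once the tail of rod $k-1$ passes $5$, the head of rod $k$ is pushed. Only the wall at $b_k=8$ can balance this push. The pushes cannot stay on forever, since the total load on the rods must remain bounded. They cannot be removed quickly either, since a head may be displaced by about $T$, and removing its push would then exert a large force on the switch. The exponential factor removes each push over the next $T^2$ blocks.

We record the estimates that we need. Compare the sums below with integrals of $e^{-t/T^2}$ over the intervals $[\Sigma_{k+1},\Sigma_k]$, which have length $\psi_k\le1$. For $1\le l\le K$, this gives
\begin{equation}\label{weights}
\sum_{k=1}^l\omega_k\le2T^2e^{-\Sigma_l/T^2},\qquad\sum_{k=1}^K\psi_ke^{-\Sigma_k/T^2}\le T^2 .
\end{equation}
Since $0\le\omega_k\le1$, we also have $\norm{\omega}\le2T$. Write $\psi_k'=\partial\psi_k/\partial b_k$, so that $0\le\psi_k'\le2\sqrt{\psi_k}$. Almost everywhere,
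\begin{align}
\frac{\partial G}{\partial a_k}&=-\omega_k\varphi'(a_k)-1_{\{a_k<-1\}},\label{Ga}\\
\frac{\partial G}{\partial b_k}&=V'(b_k)-\psi_k'\,e^{-\Sigma_{k+1}/T^2}\varphi(a_{k+1})+\frac{\psi_k'}{T^2}\sum_{j=1}^k\omega_j\varphi(a_j).\label{Gb}
\end{align}
The middle term of \eqref{Gb} is absent for $k=K$.

\begin{lem}\label{basic}
The functions $F_A$ and $F_B$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Both are $\Gamma$-Lipschitz, where $\Gamma=400T^2$.
\item $(F_A+F_B)(0)-\inf(F_A+F_B)\le1150K$.
\item Suppose that all coordinates of $\xi$ in positions greater than $j$ have size at most $\eta/2$. Setting them to zero does not change $F_A(\xi)$ if $j\ge0$ is even. It does not change $F_B(\xi)$ if $j\ge-1$ is odd.
\item There is $C_1>0$, depending only on $K$ and $T$, such that $\inner{q,\xi}\ge-C_1$ for all $\xi$ and all $q\in\partial_1F_A(\xi)+\partial_1F_B(\xi)$.
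\end{enumerate}
\end{lem}
\begin{proof}
(a) The vector \eqref{Ga} has norm at most $2\sqrt K$. Consider the three terms of \eqref{Gb} as vectors indexed by $k$. The first has norm at most $140\sqrt K$. The entries of the second are at most $60T\sqrt{\omega_{k+1}}$ in size. By \eqref{weights}, the entries of the third are at most $120T\sqrt{\psi_k}\,e^{-\Sigma_k/T^2}$. By \eqref{weights} again, these two vectors have norms at most $85T^2$ and $120T^2$. Each $\nu$-term is $16T^2$-Lipschitz, and $\sqrt K\le T^2$.

(b) The value at $0$ is negative. Since $\varphi(a_k)\le12+(b_k-8)_++|a_k-b_k|$, inequality \eqref{poinc} gives
\[
\sum_k\omega_k\varphi(a_k)\le12K+\sum_k(b_k-8)_++2T^2\norm{D\xi}.
\]
Moreover, $V(t)\ge3(t-8)_+-1120$, and the two $\nu$-terms add up to at least $8T^2\norm{D\xi}-16$. So $F_A+F_B\ge-1132K-16$.

(c) Under the stated parity, no row of $D_A$ (respectively $D_B$) joins positions $j$ and $j+1$. The rows beyond position $j$ have values in $[-\eta,\eta]$, so they do not affect $\nu$. The function $G$ does not depend on $b_k$ while $b_k<1$. For $k\ge2$, it does not depend on $a_k$ while $a_k>-1$ and $b_{k-1}<1$. If $j\ge0$ is even and $a_k$ lies beyond position $j$, then $k\ge2$ and $b_{k-1}$ lies beyond position $j$ as well.

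(d) The $\nu$-terms, $(-1-a_k)_+$ and $3(b_k-8)_+$ are convex and minimal at $0$. Their gradients at $\xi'$ thus have nonnegative inner product with $\xi'$. Each partial derivative of the remaining terms is bounded, and it vanishes unless the corresponding coordinate lies in $[-4,30T]$. Replacing $\xi'$ by a point $\xi$ at bounded distance changes the inner product by a bounded amount.
\end{proof}

In the following proposition the two Goldstein subdifferentials are taken separately. This reflects the infeasibility allowed by Definition \ref{stat}.

\begin{prop}\label{nostat}
If some $q\in\partial_1F_A(\xi)+\partial_1F_B(\xi)$ has $\norm{q}\le1/2$, then $b_K>2$.
\end{prop}
\begin{proof}
Write $q=\gamma+8T^2D\tp\tau$. Here $\gamma\in\partial_1G(\xi)$, and $\tau$ is assembled from $\tau_A\in\partial_2\nu(D_A\xi)$ and $\tau_B\in\partial_2\nu(D_B\xi)$. If $\tau'\in\partial\nu(v')$ and $\norm{v'-v}\le2$, then convexity gives $\inner{\tau',v}\ge\nu(v')-2\ge\norm{v}-5$. Hence
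\begin{equation}\label{tension}
\inner{\tau,D\xi}\ge\norm{D\xi}-10 .
\end{equation}
The vector $\gamma$ is supported on heads and tails, with entries $\gamma^a_k$ and $\gamma^b_k$. The net force on block $k$ is $\sigma_k:=\gamma^a_k+\gamma^b_k=\inner{q,\mathbf 1_k}$. The vectors $\mathbf 1_k$ are orthogonal, so
\begin{equation}\label{net}
\sum_k\sigma_k^2\le3\norm{q}^2<1 .
\end{equation}
By \eqref{Ga}, we can write $\gamma^a=-\bar\omega-\rho$ with $\bar\omega,\rho\in[0,1]^K$ and $\norm{\bar\omega}\le2T$, where $\rho_k=0$ unless $a_k\le0$.

\emph{Step 1: $\norm{a-b}\le20T$.} Let $I=\{k:\rho_k>0,\ a_k>b_k\}$. For $k\in I$ we have $b_k<0$. Then $\gamma_k^b=0$, and so $\rho_k\le|\sigma_k|$. For $k\notin I$ we have $-\rho_k(a_k-b_k)\ge0$. With \eqref{net} and \eqref{poinc}, it follows that
\[
\inner{\gamma^a,a-b}\ge-(2T+1)\norm{a-b}\ge-(2T^2+T)\norm{D\xi}.
\]
Test $q$ against $\xi-\sum_kb_k\mathbf 1_k$, and use \eqref{poinc} and \eqref{tension}:
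\[
T\norm{D\xi}\ \ge\ \inner{\gamma^a,a-b}+8T^2\inner{\tau,D\xi}\ \ge\ -(2T^2+T)\norm{D\xi}+8T^2(\norm{D\xi}-10).
\]
Therefore $\norm{D\xi}\le20$, and \eqref{poinc} gives the claim.

\emph{Step 2: $b_k\le9$ for all $k$.} If $b_k>9$, then $\gamma_k^b=3$ and $\gamma_k^a\ge-2$. This contradicts \eqref{net}.

Now let $\xi'$ be any point within distance $2$ of $\xi$, with heads $a'$ and weights $\omega'$. By Steps 1 and 2, $\norm{a'-b}\le21T$ and $a'_k+4\le13+|a_k'-b_k|$. Consequently
\begin{equation}\label{load}
a_k'+4<30T\ \text{ for all }k,\qquad\sum_k\omega_k'\varphi(a_k')\le13\cdot2T^2+2T\cdot21T=68T^2 .
\end{equation}

\emph{Step 3: no $b_k$ lies in $(2,7)$.} Otherwise $V'=-140$ in the variable $b_k$, on a neighborhood of the unit ball about $\xi$. There, the second term of \eqref{Gb} is nonpositive, and the third is at most $136$ by \eqref{load}. Thus $\sigma_k\le\gamma_k^b\le-4$, which contradicts \eqref{net}.

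\emph{Step 4.} Suppose that $b_K\le2$. Let $l$ be the largest index with $b_l\ge7$, or $l=0$ if there is none. Then $l<K$, and $b_j\le2$ for all $j>l$ by Step 3. On a neighborhood of the unit ball about $\xi$ we thus have $\psi_l=1$, $\Sigma_{l+1}=0$ and $\omega_{l+1}=1$. By \eqref{Ga} and \eqref{load}, $\partial G/\partial a_{l+1}\le-1$ there. By \eqref{Gb}, $\partial G/\partial b_{l+1}\le0$ there. Hence $\sigma_{l+1}\le-1$, which contradicts \eqref{net}.
\end{proof}

We embed the chain in $\R^n$ so that very large queries do not help. Let $E=[e_0,\dots,e_{N-1}]\in\R^{n\times N}$ have orthonormal columns, indexed by position. With $R=10C_1+3$, define
\[
\hat F_A(x)=F_A(E\tp\Pi_{R+3}x)+6\Gamma(\norm{x}-R)_+,\qquad\hat F_B(x)=F_B(E\tp\Pi_{R+3}x).
\]

\begin{lem}\label{embed}
If some $q\in\partial_1\hat F_A(x)+\partial_1\hat F_B(x)$ has $\norm{q}\le1/10$, then $\inner{e_{N-1},\Pi_{R+3}x}>2$.
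\end{lem}
\begin{proof}
Write $q=q_0+q_1$, where $q_1$ comes from the radial term and $\norm{q_0}\le2\Gamma$. If $q_1\ne0$, then $\norm{x}\ge R-1$. In that case all gradients of the radial term near $x$ make an angle of less than $\pi/3$ with $x$, so $\inner{q_1,x}\ge\frac12\norm{q_1}\norm{x}$.

If $\norm{x}>R+1$, these gradients have norm $6\Gamma$. Then $\inner{q,x}\ge(3\Gamma-2\Gamma)\norm{x}$, which is impossible. So $\norm{x}\le R+1$, and the projection is inactive. Therefore $q_0=Eq'$ with $q'\in\partial_1F_A(E\tp x)+\partial_1F_B(E\tp x)$. If $q_1\neq0$, Lemma \ref{basic}(d) gives $\frac12\norm{q_1}\le\frac1{10}+\frac{C_1}{R-1}\le\frac15$. In all cases $\norm{q'}\le1/2$, and Proposition \ref{nostat} applies.
\end{proof}

\subsection{The hard bilevel instance}

Let $S=\lfloor\sqrt{\kappa/90}\rfloor$, and let $y=(y_1,\dots,y_{3S})$ with $y_i\in\R^n$. Given orthogonal $n\times n$ matrices $O_1,\dots,O_S$, put
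\[
U_i=I\ \ (i\le S),\qquad U_{S+i}=O_i\cdots O_1\ \ (1\le i\le S),\qquad U_i=U:=O_S\cdots O_1\ \ (i\ge2S).
\]
Let $c^A,c^B\in\R^{3S}$ be the indicator vectors of the first $S$ and the last $S$ indices, scaled to unit norm. The lower-level objective is
\[
g(x,y)=\frac\mu2\norm{y}^2+\frac L{16}\sum_{i=1}^{3S-1}\norm{U_{i+1}\tp y_{i+1}-U_i\tp y_i}^2-\frac L4\Big\langle x,\sum_ic_i^Ay_i\Big\rangle .
\]
It is quadratic and $\mu$-strongly convex in $y$. Its Hessian has norm at most $\mu+L/2+L/4\le L$.

Let $H=\mu I+\frac L8\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $3S$ vertices. Then $\ys_i(x)=\frac L4(H^{-1}c^A)_i\,U_ix$. The constant vector is an eigenvector of $H$ with eigenvalue $\mu$. All other eigenvalues are at least $\mu+\frac L2\sin^2\frac{\pi}{6S}\ge\mu+\frac{L}{18S^2}\ge6\mu$. Therefore the numbers
\[
\alpha_A=\tfrac L4\inner{c^A,H^{-1}c^A},\qquad\alpha_B=\tfrac L4\inner{c^B,H^{-1}c^A}
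\]
are both at least $\frac L4(\frac1{3\mu}-\frac1{6\mu})=\frac\kappa{24}$. The linear maps
\[
P_Ay=\frac1{\alpha_A}\sum_ic_i^Ay_i,\qquad P_By=\frac1{\alpha_B}U\tp\sum_ic_i^By_i
\]
have norm at most $24/\kappa$, and they satisfy $P_A\ys(x)=P_B\ys(x)=x$. With $\ell=24\delta/\kappa$, the upper-level objective is
\[
f(x,y)=20\,\epsilon\,\ell\,\big[\hat F_A(P_Ay/\ell)+\hat F_B(P_By/\ell)\big].
\]

Let $C_0=2\cdot10^6$. By Lemma \ref{basic}(a) and (b), $f$ is $(C_0\epsilon T^2/\kappa)$-Lipschitz, and $\Phi(0)-\inf\Phi\le C_0\epsilon\delta K/\kappa$. Let $T$ be the largest odd integer with $C_0\epsilon T^2\le\kappa M$, and let $K=\min\{T^4,\lfloor\kappa\Delta/(C_0\delta\epsilon)\rfloor\}$. Then Assumption \ref{A1} holds. If $c$ is small enough, we have $T\ge3$, $K\ge1$ and
\begin{equation}\label{length}
N=K(T+1)=\Omega\Big(\frac{\kappa\Delta_*}{\delta\epsilon}\sqrt{\frac{\kappa M}{\epsilon}}\Big).
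\end{equation}
Moreover, $W(x)\partial_\delta f(Z(x))\subseteq20\epsilon\,[\partial_1\hat F_A(x/\ell)+\partial_1\hat F_B(x/\ell)]$. Lemma \ref{embed} therefore gives
\begin{equation}\label{fail}
\G_\delta(x)>2\epsilon\qquad\text{whenever}\qquad\inner{e_{N-1},\Pi_{R+3}(x/\ell)}\le2 .
\end{equation}

\subsection{The lower-level bound}

\begin{proof}[Proof of Theorem \ref{lower}]
Suppose that $N_s+N_g/S\le N-2$. We show that the algorithm fails on some instance. This proves the theorem, by \eqref{length} and $S\ge\sqrt\kappa/19$. Fix the random bits of the algorithm. Draw $E,O_1,\dots,O_S$ independently from the uniform (Haar) distributions, and write $e_j^{(i)}=O_i\cdots O_1e_j$ for $0\le i\le S$.

\emph{What the oracles reveal.} The projection $\Pi_{R+3}$ commutes with $U$. So the first half of $f$ depends on the random data only through the vectors $e_j^{(0)}$, and the second half only through the vectors $e_j^{(S)}$. Call an evaluation of $O_iv$ or $O_i\tp v$ a \emph{product}. A gradient call can be answered by one \emph{round}, which consists of one product with each $O_i$ and each $O_i\tp$, on vectors fixed at the start of the round. A solve can be answered by at most $6S$ adaptive products per matrix $O_i$.

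\emph{A simulated run.} The simulation has phases $j=0,1,\dots$. Before phase $j$, the simulator knows $e_l^{(i)}$ for all $l<j$ and all $i$. The phase proceeds as follows.
\begin{enumerate}
\item The simulator learns $e_j^{(0)}$ if $j$ is even, and $e_j^{(S)}$ if $j$ is odd.
\item It answers lower-level calls exactly, using products. It answers upper-level calls from the function $f^{[j]}$, obtained from $f$ by replacing every unknown $e_l^{(0)}$ and $e_l^{(S)}$ by zero.
\item The phase ends with its first solve or its $S$-th gradient call. The simulator then computes all $e_j^{(i)}$, with one more product per matrix.
\end{enumerate}
At most $N-2$ phases end, so the algorithm stops in a phase $j\le N-2$. We insert dummy rounds just before the end of a phase, or after the algorithm stops, so that exactly $S-1$ rounds precede the closing call of each phase. The total number of products per matrix is at most $B=9SN$.

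The history of the simulator is a function of the $O_i$ and of $e_0,\dots,e_j$. Given the history and all $O_i$, each $e_l$ with $l>j$ is therefore uniform on the unit sphere orthogonal to $e_0,\dots,e_j$. So for any vector $v$ with $\norm{v}\le1$ that is determined by the history,
\begin{equation}\label{future}
\E\inner{v,e_l^{(i)}}^2\le\frac1{n-B}\qquad(l>j,\ 0\le i\le S).
\end{equation}
For the same reason, the vector learned in item 1 is uniform on a sphere that the simulator already knows. It carries no information about the $O_i$, which are thus observed only through products. By the invariance of Haar measure, the $O_i$ are conditionally independent given the history. Each is known on a subspace of dimension at most $B$, and it is a uniformly random isometry between the orthogonal complements of this subspace and of its image.

\emph{The current vector needs $S$ rounds to cross.} Let $j$ be even. The odd case is symmetric, with the matrices transposed and taken in reverse order. Let $\F_{-1}$ be the history before phase $j$, let $\F_0$ be the history after item 1, and let $\F_t$ be the history after $t$ rounds of the phase. Write $e^{(i)}=e_j^{(i)}$, and put
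\[
\pi_i=\E\,\big\Vert\E[\,e^{(i)}e^{(i)\top}\mid\F_{i-1}]\big\Vert,\qquad 0\le i\le S .
\]
Then $\pi_0\le1/(n-B)$.

For $0\le i<S$, let $P$ be the orthogonal projection onto the subspace on which $O_{i+1}$ is known at time $i$. This projection is determined by $\F_{i-1}$ and $O_{i+1}$. Given $\F_{i-1}$, the matrix $O_{i+1}$ is independent of $e^{(i)}$. Hence $\E\norm{Pe^{(i)}}^2\le B\pi_i$.

Now condition on $\F_i$ and $O_1,\dots,O_i$. The vector $e^{(i+1)}$ is the sum of the fixed vector $O_{i+1}Pe^{(i)}$ and a vector that is uniform on a centered sphere. That sphere has radius at most $1$ and lies in a subspace of dimension at least $n-B$. So the second moment matrix of $e^{(i+1)}$ has norm at most $\norm{Pe^{(i)}}^2+1/(n-B)$. By Jensen's inequality, $\pi_{i+1}\le B\pi_i+1/(n-B)$.

All upper-level queries of phase $j$ are determined by $\F_{S-1}$. For any vector $v$ with $\norm{v}\le1$ that is determined by $\F_{S-1}$, we conclude that
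\begin{equation}\label{current}
\E\inner{v,e_j^{(S)}}^2\le\pi_S\le\frac{(B+1)^S}{n-B}.
\end{equation}

\emph{Comparison with the true run.} An upper-level query enters $F_A$ and $F_B$ through two vectors of norm at most $R+3$, and both are determined by the history. Consider the event that, for every query, the inner products of these vectors with the unknown $e_l^{(0)}$ and $e_l^{(S)}$, respectively, have size at most $\eta/4$, and that the output $x$ satisfies $\inner{e_{N-1},\Pi_{R+3}(x/\ell)}\le2$. None of $N_f,N,B,S,R,\eta$ depends on $n$. By \eqref{future}, \eqref{current}, Markov's inequality and a union bound, this event has probability at least $3/4$ once $n$ is large. The required $n$ does not depend on the random bits.

On this event, Lemma \ref{basic}(c) shows that $f=f^{[j]}$ near every upper-level query of phase $j$. Indeed, the last known position is even for the first half of $f$ and odd for the second half. So the true run coincides with the simulated run, and \eqref{fail} gives $\G_\delta(x)>2\epsilon$. Averaging over the random bits and the instance gives $\E\,\G_\delta(x)>\epsilon$. The same inequality then holds for some fixed instance.
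\end{proof}

\subsection{The upper-level bound}

The bound on $N_f$ is a rescaling of a known result. We use the following theorem, which underlies the lower bound of \cite{CMO} and is a Lipschitz version of the construction in \cite{ACDFSW}.

\emph{There are absolute constants $c_1,C>0$ such that the following holds for $\Lambda,\gamma,\sigma>0$ and $0<\epsilon'\le c_1\sqrt{\Lambda\gamma}$. Consider $C\sqrt{\Lambda\gamma}$-Lipschitz functions $F$ with $\Lambda$-Lipschitz gradient and $F(0)-\inf F\le\gamma$, accessed by an unbiased gradient oracle of variance at most $\sigma^2$. Every dimension-free randomized algorithm that guarantees $\E\norm{\nabla F}\le\epsilon'$ on this class makes at least $c_1\gamma\Lambda\sigma^2/\epsilon'^4$ calls.}

\begin{prop}\label{lowerf}
Under the conditions of Theorem \ref{lower} on $\kappa,\epsilon,\delta$, every dimension-free algorithm that finds $(\delta,\epsilon)$-stationary points from a stochastic subgradient oracle has $N_f=\Omega(\kappa^3M^2\Delta_*\delta^{-1}\epsilon^{-3})$. This holds even if $g$ is known.
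\end{prop}
\begin{proof}
Take $g(x,y)=\frac\mu2\norm{y}^2-\frac L2\inner{x,y}$ and $f(x,y)=F(y)$. Then $\ys(x)=\kappa x/2$ and $\G_\delta(x)=\frac\kappa2\dist(0,\partial_\delta F(\ys(x)))$. Let $\Lambda=2\epsilon/(\kappa\delta)$. A $(\delta,\epsilon)$-stationary point then gives $\E\norm{\nabla F(\ys(x))}\le\epsilon':=4\epsilon/\kappa$.

Choose $\sigma=M/2$ and $\gamma=c_2\Delta_*$, with $c_2\le1$ a small absolute constant. Since $\Lambda\gamma\le2c_2M^2$, the function $F$ is $(M/2)$-Lipschitz, and the oracle has second moment at most $M^2$. Since $\Delta_*\ge M\delta$ and $\epsilon\le c\kappa M$, the condition $\epsilon'\le c_1\sqrt{\Lambda\gamma}$ holds for small $c$. The quoted theorem gives the claim.
\end{proof}

\section{Conclusion}

In nonsmooth bilevel optimization, the two levels have different complexities, and one method is optimal for both. The upper level costs as much as a rescaled single-level Lipschitz problem, namely $\delta^{-1}\epsilon^{-3}$ subgradients. The lower level costs only $\delta^{-1}\epsilon^{-3/2}$ solves, and no amount of work on the upper level reduces this. At high accuracy, the lower level accounts for a vanishing fraction of all oracle calls.

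The results have limits. The bounds on the number of gradients of $g$ differ by one logarithm. Outside the range \eqref{range}, the upper and lower bounds also differ by a power of $\chi$ or by the factor $\Delta/\Delta_*$; the latter restriction is already present in the single-level bound of \cite{CMO}. As in \cite{HXLT}, the lower-level oracle is deterministic. Finally, we do not know how many solves are needed for Goldstein stationarity of $\Phi$ itself. Theorem \ref{lower} applies to that question, but Theorem \ref{upper} does not.

\end{document}
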